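# The Exact Energy Price of Binary Signaling in Unsourced Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy binary signaling costs in unsourced random access over the real Gaussian channel. We compare the best binary code with the best real code at a fixed per-user error probability $\epsilon<1/2$, as the number $K$ of active users grows and the spectral efficiency stays bounded away from zero. Suppose that there are $M\ge K^{2+\beta}$ messages, $\beta>0$, and that the minimal power $P_{\rm real}$ of real codes has a finite limit. If this limit is below $\pi e/2$, the minimal binary power satisfies $P_{\rm real}\sim\frac14\exp\{2h(Z\bmod 2\sqrt{P_{\rm bin}})\}$, where $Z$ is standard normal. If it is above $\pi e/2$, no binary code works at any power. When the spectral efficiency is also bounded above, one closed formula gives both minimal powers for all large $K$ and $M/K$, with relative error $O((K/M)^c+K^{-c})$ for some $c>0$. The codes that attain it give up a fraction $\epsilon$ of the messages and assign another fraction $\epsilon$ to codewords in pairs. The converse applies to all codebooks and decoders.

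## I. Introduction

In *unsourced random access* (URA) [2], $K$ active users share a codebook of $M$ words of length $n$. The receiver outputs a list of $K$ messages, and the goal is to reach a per-user probability of error (PUPE) $\epsilon$ with the least energy.

The basic achievability bound is due to Polyanskiy [2]. The standard converse bounds are a single-user list-decoding bound and a bound from Fano's inequality [3, Sec. 3.3]. The latter counts the power of all $K$ users, although only $(1-\epsilon)K$ must be decoded. The absence of a tight converse is noted in [4]. Asymptotic achievability results appear in [5], [6] for users with separate codebooks and in [7] for URA. Recent work includes replica predictions [8] and an analysis at fixed power with $K$ proportional to $n$ [9].

Glebov, Rybin, Andreev and Frolov [1] asked whether binary signaling limits energy efficiency. They derived achievability bounds for the Gaussian and binary ensembles and found that the two nearly coincide numerically. A comparison of two upper bounds leaves open how the *optimal* codes compare.

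Our contribution is to find both optima asymptotically. Let $\epsilon<1/2$ and put

$$
R=\frac Kn\Big[(1-\epsilon)\ln\frac{eM}{K}-\epsilon\ln2\Big],\qquad P_0=\frac{e^{2R}-1}{(1-\epsilon)K}. \tag{1}
$$

We call $R$ the spectral efficiency and assume that it is bounded away from zero.

- Let $K\to\infty$, $M\ge K^{2+\beta}$, and let $P_0$ have a finite limit. Real codes then need power $(1+o(1))P_0$. Binary codes need the power $P$ that solves $Pe^{-2D(P)}=(1+o(1))P_0$, where $D(P)$ is the capacity of the Gaussian channel modulo $2\sqrt P$. This holds when the limit of $P_0$ is below $\pi e/2$. When it is above, binary codes fail at every power (Theorem 3).
- If $R$ is bounded above, both classes need power $P_0(1+O((K/M)^c+K^{-c}))$. As $K\to\infty$, the price of binary signaling is therefore at most exponentially small in the payload $\ln(M/K)$ (Theorem 4).

The term $-\epsilon\ln2$ is specific to URA. Giving up a fraction $\epsilon$ of the messages leaves $\epsilon K$ positions of the list unused. Each spare position allows one user to send a codeword shared by two messages, which saves one bit. The converse shows that no code makes better use of these positions.

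Several ingredients are known. Giving up a fraction of the messages is a standard device under average power constraints [10]. The achievability proof uses Fano's "good" region, as in [1], and is related to the analysis of superposition codes in [11]. Pointwise comparison of binomial and Gaussian laws was used for Bernoulli dictionaries in [12]. The modulo channel is familiar from lattice coding [13], and the constant $\pi e/2$ matches the capacity of the noiseless binary adder channel [14]. The converse uses Talagrand's inequality [15], which was applied to interference channels in [16].

Section II gives the model. Section III contains the bounds and their proofs. Section IV evaluates the formulas.

*Notation:* $[n]=\{1,\dots,n\}$, vectors are boldface, sets are calligraphic, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. We write $H$, $h$, $h_2$ and $D_{\rm KL}$ for entropy, differential entropy, binary entropy and relative entropy. The density of $\mathcal N(0,v)$ is $\varphi_v$.

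## II. System model

The messages $W=(W_1,\dots,W_K)$ are independent and uniform on $[M]$. With a common encoder $f:[M]\to\mathbb R^n$, the channel output is

$$
\mathbf y=\sum_{i=1}^K\mathbf x_i+\mathbf z,\qquad \mathbf x_i=f(W_i),\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n).
$$

The decoder outputs a set $\hat{\mathcal S}(\mathbf y)\subset[M]$ of size $K$. The PUPE is $P_e=\frac1K\sum_i\Pr[W_i\notin\hat{\mathcal S}]$.

**Definition 1.** A real code has power $P$ if $\|f(j)\|^2\le nP$ for all $j$. A binary code has power $P$ if $f(j)\in\{\pm\sqrt P\}^n$ for all $j$. The infima of the powers at which these classes achieve $P_e\le\epsilon$ are $P_{\rm real}$ and $P_{\rm bin}$, with $\inf\emptyset=\infty$.

The energy per bit is $E_b/N_0=nP/(2\log_2M)$, so the energy price of binary signaling is $P_{\rm bin}/P_{\rm real}\ge1$. We fix $\epsilon\in(0,1/2)$ and write

$$
q=1-\epsilon,\quad L=\ln\frac MK,\quad B=q(L+1)-\epsilon\ln2,\quad E=nP,\quad s=qKP .
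$$

Thus $R=KB/n$.

**Definition 2.** For $Z\sim\mathcal N(0,1)$, let

$$
D(P)=\ln(2\sqrt P)-h(Z\bmod2\sqrt P),\qquad \Phi(P)=Pe^{-2D(P)}=\tfrac14e^{2h(Z\bmod 2\sqrt P)} .
$$

Poisson summation gives

$$
\psi_\rho(x):=2\sqrt P\sum_{k\in\mathbb Z}\varphi_\rho(x-2k\sqrt P)=1+2\sum_{k\ge1}e^{-\pi^2k^2\rho/(2P)}\cos\frac{\pi kx}{\sqrt P}. \tag{2}
$$

We have $D(P)=\mathbb E\ln\psi_1(Z)$, and comparison with the $\chi^2$ divergence gives $0\le D(P)\le2\sum_{k\ge1} e^{-\pi^2k^2/P}$. By de Bruijn's identity, the derivative of $h(Z\bmod a)$ in $\ln a$ is $1-\mathbb E\big(\mathbb E[Z\mid Z\bmod a]\big)^2>0$. Hence $\Phi$ increases continuously from $0$ to $\frac14e^{2h(Z)}=\pi e/2$, and $\Phi(P)\sim P$ as $P\to0$.

## III. Achievability and converse bounds

We begin with conventions and four lemmas. Positive constants $c,C$ may change from line to line. They depend only on parameters declared fixed, and never on the code. Both $K$ and $L$ are assumed sufficiently large. We use two abbreviations:

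- $\xi$ denotes a nonnegative quantity bounded by $C(e^{-cL}+K^{-c})$.
- $\operatorname{neg}(u)$ denotes a quantity that, for **every** fixed $\delta>0$, is at most $\delta Lu+L\xi$. The constants in this $\xi$ may depend on $\delta$.

Since $u\ln(e/u)\le\delta Lu+e^{-\delta L}$, the quantities $u$, $u\ln(1/u)$ and $h_2(u)$ are $\operatorname{neg}(u)$ on $[0,1]$. A random subset of $[K]$ of mean size $uK$ therefore has entropy at most $K\operatorname{neg}(u)$. Comparison of the multiplicities with geometric variables shows that a random multiset of messages of mean size $uK$ has entropy at most

$$
K\big(Lu+\operatorname{neg}(u)\big). \tag{3}
$$

Put $\mathbf x_{\mathcal T}=\sum_{i\in\mathcal T}\mathbf x_i$ and $\zeta(s)=\frac12\big[\ln(1+s)-\frac s{1+s}\big]$. For a random vector $\mathbf b$, let $w(\mathbf b)$ be the supremum of $\mathbb E[\mathbf b^T\mathbf g]$ over all couplings with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Any coupling extends to the whole underlying probability space. In particular, $w$ is subadditive, and $w(-\mathbf b)=w(\mathbf b)$.

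**Lemma 1.** Let $\mathbf v=\mathbf z+\mathbf a+\mathbf b$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$, all second moments are finite, and $\mathbb E[\mathbf z^T\mathbf a]=0$. For every $s\ge0$,

$$
h(\mathbf v)-h(\mathbf z)\le n\zeta(s)+\frac{\mathbb E\|\mathbf a\|^2}{2(1+s)}+\frac{w(\mathbf b)}{\sqrt{1+s}} .
$$

*Proof.* Let $\sigma^2=1+s$. Talagrand's inequality [15] gives a coupling with $\mathbb E\|\mathbf v/\sigma-\mathbf g\|^2\le2D_{\rm KL}(\mathbf v/\sigma\,\|\,\mathbf g)$. When both sides are expanded, $\mathbb E\|\mathbf v\|^2$ cancels and leaves

$$
h(\mathbf v)-h(\mathbf z)\le n\ln\sigma-n+\mathbb E[\mathbf v^T\mathbf g]/\sigma .
$$

Now use $\mathbb E[(\mathbf z+\mathbf a)^T\mathbf g]/\sigma\le(n+\mathbb E\|\mathbf a\|^2)/(2\sigma^2)+n/2$. ∎

**Lemma 2.** Let $\|f(j)\|^2\le E$ for all $j$, let $U$ be independent of $W$, and let $\mathcal T\subset[K]$ be random. In each case below, $\mathbf x_{\mathcal T}=\mathbf a+\mathbf b$ with $\mathbb E[\mathbf a\mid U]=\mathbf 0$ and $\mathbb E\|\mathbf a\|^2\le E\,\mathbb E|\mathcal T|$.

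(a) Suppose $1\{i\in\mathcal T\}$ is a function of $(U,W_1,\dots,W_i)$. Let $\mathcal G\subset[M]$ be deterministic, and let $uK$ be the expected number of $i$ with $1\{i\in\mathcal T\}\ne1\{W_i\in\mathcal G\}$. Then $w(\mathbf b)\le K\sqrt{E/L}\,\operatorname{neg}(u)$.

(b) Suppose $\mathcal T$ is arbitrary, $\mathbb E|\mathcal T|=uK$, and $E\le CL$. Then $w(\mathbf b)\le K\operatorname{neg}(u)$.

*Proof.* Let $\mathcal F_i$ be generated by $U,W_1,\dots,W_i$, and in case (b) also by $\mathcal T$. Put $\mathbf b=\sum_i\mathbb E[1\{i\in\mathcal T\}\mathbf x_i\mid\mathcal F_{i-1}]$. Then $\mathbf a$ is a sum of martingale differences and has the stated properties.

(a) Let $\chi_i(j)$ be the value that $1\{i\in\mathcal T\}$ would take if $W_i=j$. Since $\mathbb E\mathbf g=\mathbf 0$,

$$
\mathbb E[\mathbf b^T\mathbf g]=\frac1M\sum_{i,j}\mathbb E\big[(\chi_i(j)-1\{j\in\mathcal G\})f(j)^T\mathbf g\big]\le K\sqrt E\,(xu+e^{-x^2/2})
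$$

for every $x>0$. Here we used $\mathbb E(|Z|-x)_+\le e^{-x^2/2}$. Take $x=\delta\sqrt L$.

(b) Let $p_i$ be the law of $W_i$ given $\mathcal F_{i-1}$, and let $Y=M^{-1}\sum_je^{\delta f(j)^T\mathbf g}$. The variational formula for relative entropy gives

$$
\delta\sum_jp_i(j)f(j)^T\mathbf g\le D_{\rm KL}(p_i\|\mathrm{unif})+\ln Y .
$$

The expected divergences sum to $I(W;U,\mathcal T)\le H(\mathcal T)\le Kh_2(u)$. By Jensen's inequality, $\mathbb E[|\mathcal T|\ln Y]\le uK\ln(e^{\delta^2E/2}/u)$. Hence

$$
w(\mathbf b)/K\le\delta Eu/2+\big(h_2(u)+u\ln(1/u)\big)/\delta
$$

for every $\delta>0$. ∎

**Lemma 3.** Let $\mathbf z^\circ$ be nondegenerate Gaussian noise independent of $W$, and let $\mathbf y_i=\mathbf z^\circ+\mathbf x_1+\dots+\mathbf x_i$. For sub-probability kernels $Q_i$, put $\imath_i=\ln(MQ_i(W_i\mid\mathbf y_i))$. Let $\Theta$ be any discrete random variable that determines a set $\mathcal T\subset[K]$. Then

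$$
h(\mathbf z^\circ+\mathbf x_{\mathcal T}\mid\Theta,W_{\mathcal T^c})-h(\mathbf z^\circ)\ge\mathbb E\sum_{i\in\mathcal T}\imath_i-H(\Theta).
$$

*Proof.* The left side equals

$$
H(W\mid\Theta,W_{\mathcal T^c})-H(W\mid\mathbf y_K,\Theta,W_{\mathcal T^c})-I(\mathbf z^\circ;\Theta\mid W).
$$

The first entropy is at least $\mathbb E|\mathcal T|\ln M-I(W;\Theta)$. To bound the second, describe the messages in $\mathcal T$ in decreasing order of $i$. The vector $\mathbf y_i$ is known when $W_i$ is reached, so this entropy is at most $\mathbb E\sum_{i\in\mathcal T}(\ln M-\imath_i)$. The two mutual informations add up to at most $H(\Theta)$. ∎

**Lemma 4.** Fix $P_{\max}$. Let $P\le P_{\max}$ and $K^{3/4}\le t\le K$. Let $p_t$ be the density of $Z$ plus $t$ independent uniform symbols $\pm\sqrt P$. For all $v\in\mathbb R$,

$$
\ln p_t(v)\le-\tfrac12\ln\big(2\pi(1+tP)\big)-\frac{(1-\xi)v^2}{2(1+tP)}+\ln\psi_1(v-t\sqrt P)+\xi .
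$$

*Proof.* For $0<j<t$ and $u=2j/t-1$, Stirling's formula gives

$$
\binom tj2^{-t}\le\sqrt{\frac2{\pi t}}\,e^{-tu^2/2}\cdot\frac{e^{-tu^4/12}}{\sqrt{1-u^2}} .
$$

The last fraction is at most $e^{u^2-tu^4/12}\le e^{3/t}$ if $u^2\le\frac12$, and at most $\sqrt t\,e^{-t/48}\le1$ otherwise. The resulting bound also holds for $j\in\{0,t\}$. So the sum of the symbols equals $\ell$ with probability at most $e^{3/t}\,2\sqrt P\,\varphi_{tP}(\ell)$. Convolving with $\varphi_1$, we obtain

$$
p_t(v)\le e^{3/t}\varphi_{1+tP}(v)\,\psi_\rho(\rho v-t\sqrt P),\qquad\rho=\frac{tP}{1+tP}.
$$

If $P\le K^{-1/2}$, then $\rho/P\ge\sqrt K/2$, and (2) shows that $|\ln\psi_\rho|$ and $|\ln\psi_1|$ are at most $\xi$.

Otherwise $1-\rho\le K^{-1/4}$. By (2), $\ln\psi_\rho(x)$ is Lipschitz in $(\rho,x)\in[\frac12,1]\times\mathbb R$, uniformly in $P\le P_{\max}$. Replacing $\rho$ by $1$ therefore costs at most $C(1+|v|)/(1+tP)\le\xi+\xi v^2/(1+tP)$. ∎

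### A. Achievability

**Theorem 1.** Fix positive $R_{\min},R_{\max},\beta,P_{\max}$. Suppose $R\ge R_{\min}$, $P_0\le P_{\max}$, and either $R\le R_{\max}$ or $M\ge K^{2+\beta}$. For large $K$ and $L$ there is $\xi_0\le C(e^{-cL}+K^{-c})$ with the following property. If $P\le P_{\max}$ and

$$
\tfrac12\ln(1+qKP)-D(P)=R+\xi_0, \tag{4}
$$

then $P_{\rm bin}\le P$. If (4) holds with $D(P)$ replaced by $0$, then $P_{\rm real}\le(1+\xi)P$.

*Proof.* The assumptions give $cK\le n\le CKL$, and $R\xi$ is again of the form $\xi$. If $R\le R_{\max}$, then $s$ is bounded, and we set $\beta=1$. In both cases $PK^2/M\le C(e^{-L}+K^{-\beta})$. Put $\nu=e^{-L/4}+K^{-\min(\beta,1)/4}$. A second parameter $\nu'\ge\sqrt\nu$, also of the form $\xi$, is chosen at the end. The errors $\xi$ below do not depend on it.

*The code.* Split the messages into three classes with fractions

$$
\mu_0=\epsilon-2\nu',\qquad\mu_2=\mu_0-4\nu,\qquad\mu_1=1-\mu_0-\mu_2,
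$$

up to rounding. All messages of class 0 are sent as $\sqrt P\,\mathbf 1$. Class 1 has $M_1=\mu_1M$ codewords, one per message. Class 2 has $M_2=\mu_2M/2$ codewords, one per pair of messages. These codewords have independent uniform entries $\pm\sqrt P$. We write $\mathbf c_{\mathcal A}$ for the sum of the codewords with indices in $\mathcal A$.

The decoder looks for an integer $\lambda\in[0,K]$ and a set $\mathcal A'$, containing between $(\mu_i-\nu)K$ and $(\mu_i+\nu)K$ codewords of each class $i=1,2$, such that

$$
\|\mathbf y-\mathbf c_{\mathcal A'}-\lambda\sqrt P\,\mathbf 1\|\le(1+2\nu)\sqrt n. \tag{5}
$$

It lists all messages of one such $\mathcal A'$. There are at most $(\mu_1+2\mu_2+3\nu)K\le K$ of them, and the list is padded to size $K$.

*The good region.* Let $\mathcal A$ be the set of transmitted codewords of classes 1 and 2, with class sizes $N_1,N_2$ and $N=N_1+N_2$. Let $\mathbf r$ be the sum of the surplus copies of repeated codewords. The expected number of surplus copies is at most $K^2/M$, and $\mathbb E\|\mathbf r\|^2\le2nPK^2/M$. By the Markov and Chebyshev inequalities, the following hold with probability at least $1-\xi$:

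- $|N_i-\mu_iK|\le\nu K$, there are at most $\nu K$ surplus copies, and $\|\mathbf r\|\le\nu\sqrt n$;
- $|\|\mathbf z\|^2-n|\le\nu n$ and $\|\mathbf z+\mathbf c_{\mathcal A}\|^2\ge(1-\nu)n(1+NP)$;
- $\sum_l\ln\psi_1(z_l+b\sqrt P)\le n(D(P)+\nu)$ for $b=0,1$.

For $b=1$ we used Gibbs' inequality to bound the mean by $D(P)$. On these events the true set satisfies (5).

For $0\le t\le N$, put

$$
x_t=\ln\binom Nt+2\ln K,\qquad\rho_t=\frac{\min(t,N-t)P}{1+tP}.
$$

Note that $x_t\le Cn$ and $x_t\le K\operatorname{neg}(\min(t,N-t)/K)$. We also require that, for every $\mathcal T\subset\mathcal A$ of size $t$ and every real $\lambda$,

$$
\frac{\|\mathbf z+\mathbf c_{\mathcal T}+\lambda\mathbf 1\|^2}{1+tP}\ge n-n\xi-C\sqrt{n\rho_tx_t}-Cx_t. \tag{6}
$$

To verify this, let $\mathbf u=\mathbf z+\mathbf c_{\mathcal T}$ and $\bar{\mathbf c}=\mathbf c_{\mathcal A\setminus\mathcal T}$. Each of the following inequalities fails with probability at most $2e^{-x_t}$:

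$$
\begin{gathered}
\mathbf z^T\mathbf c_{\mathcal T}\ge-\|\mathbf z\|\sqrt{2tPx_t},\qquad
\|\mathbf c_{\mathcal T}\|^2\ge tP\big(n-\sqrt{6nx_t}\big),\\
\mathbf u^T\bar{\mathbf c}\le\|\mathbf u\|\sqrt{2(N-t)Px_t},\qquad
\|\bar{\mathbf c}\|^2\le(N-t)P\big(n+2\sqrt{nx_t}+2x_t\big),\\
(\mathbf 1^T\mathbf u)^2\le2n(1+tP)x_t .
\end{gathered}
$$

The bounds on inner products are sub-Gaussian tail bounds. The lower bound on the norm is the Chernoff bound for nonnegative summands, using a normalized fourth moment of at most 3. The upper bound on the norm is the sub-Gaussian $\chi^2$ inequality [17]. By the union bound, all of them hold for all $\mathcal T$ with probability $1-O(1/K)$.

For $t\le N/2$, expand $\|\mathbf u\|^2$ and use the first line. For $t>N/2$, either $\|\mathbf u\|^2\ge n(1+tP)$, or we apply the second line to

$$
\|\mathbf u\|^2=\|\mathbf z+\mathbf c_{\mathcal A}\|^2-\|\bar{\mathbf c}\|^2-2\mathbf u^T\bar{\mathbf c}.
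$$

Finally, $\|\mathbf u+\lambda\mathbf 1\|^2\ge\|\mathbf u\|^2-(\mathbf 1^T\mathbf u)^2/n$. This proves (6).

*Wrong candidates.* Condition on the messages, the noise and the transmitted codewords, inside the good region. Consider a candidate with missed set $\mathcal T=\mathcal A\setminus\mathcal A'$ and false set $\mathcal F=\mathcal A'\setminus\mathcal A$. Let $\mathcal T$ have class sizes $t_1,t_2$, with $t=t_1+t_2\ge\nu'K$. The class sizes of $\mathcal F$ differ from $t_1,t_2$ by at most $2\nu K$, so $|\mathcal F|=t(1+O(\sqrt\nu))\ge K^{3/4}$.

Condition (5) implies $\|\mathbf v-\mathbf c_{\mathcal F}\|\le(1+3\nu)\sqrt n$, where $\mathbf v=\mathbf z+\mathbf c_{\mathcal T}+\lambda'\sqrt P\,\mathbf 1$ and $\lambda'$ is an integer. By the Chernoff bound, this has probability at most

$$
e^{n(1+3\nu)^2/2}(2\pi)^{n/2}\prod_lp_{|\mathcal F|}(v_l).
$$

Modulo $2\sqrt P$ we have $v_l-|\mathcal F|\sqrt P\equiv z_l+b\sqrt P$, with the same $b\in\{0,1\}$ for all $l$.

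Put $G(t_1,t_2)=\sum_it_i\ln(eM_i/t_i)$ and $A_t=\frac n2\ln(1+tP)$. There are at most $\exp(G(t_1,t_2)+KL\xi)$ choices of $\mathcal F$ and $\lambda$. By Lemma 4 and (6), the logarithm of the expected number of candidates of type $(t_1,t_2)$ that satisfy (5) is at most

$$
G(t_1,t_2)-A_t+nD(P)+C\sqrt{n\rho_tx_t}+Cx_t+KL\xi. \tag{7}
$$

Treating $P\le K^{-1/2}$ and $P>K^{-1/2}$ separately shows that $nD(P)=o(A_t)$. Hence (4) gives $A_N=(1+o(1))NL$. Since $NP$ is bounded away from zero, $2A_{N/2}\ge(1+c)A_N$. Concavity of $A_t$ then yields

$$
A_t\ge(1+c)tL\quad(t\le N/2),\qquad A_N-A_t\le(1-c)(N-t)L\quad(t>N/2).
$$

For $t\le N/2$, we have $G(t_1,t_2)\le tL+K\operatorname{neg}(t/K)$ and $n\rho_t\le2A_t$. So (7) is at most $-ctL+KL\xi$.

For $t>N/2$, we have $n\rho_t\le4(A_N-A_t)$. Both partial derivatives of $G$ are at least $L-1$ for $t_i\le N_i$. So (7) is at most

$$
G(N_1,N_2)-A_N+nD(P)+KL\xi\le CKL\nu'-n\xi_0+KL\xi ,
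$$

where we used $G(N_1,N_2)=KB+O(KL\nu')$, $N\ge qK$ and (4).

Choose $\nu'$ to be a large multiple of $\sqrt\nu$ plus the errors $\xi$ above. Then choose $\xi_0$ to be a large multiple of $\nu'KL/n=O(R\nu')$. In both cases (7) is at most $-c\nu'KL$. Summing over types, the ensemble PUPE is at most $\mu_0+\nu'+\nu+\xi\le\epsilon$, so some code achieves it.

For real codes use $\mathcal N(0,P)$ entries. The same proof applies with $\psi_1\equiv1$ and $D=0$. A codeword of energy above $n(1+\nu)P$ is replaced by zero at the transmitter. Some user selects such a codeword with probability at most $Ke^{-cn\nu^2}\le\xi$. ∎

### B. Converse

**Theorem 2.** Fix $c_0\in(0,1)$. Consider any code of power $P$ with $P_e\le\epsilon$, and suppose

$$
\kappa:=\frac E{2(1+s)}\le(1-c_0)L .
$$

For large $K$ and $L$ the following hold.

(i) Let $D=D(P)$ for a binary code and $D=0$ otherwise. For every fixed $\delta>0$, uniformly in $P$,

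$$
KB\le n\big(\tfrac12\ln(1+s)-D+\delta\big)+KL\xi .
$$

(ii) If in addition $s$ is at most a fixed constant and $E\ge2(1+c_0)L$, then

$$
KB\le\tfrac n2\ln(1+s)+KL\xi .
$$

*Proof.* We remove the users that cannot be decoded and bound the entropy of the remaining signal from both sides. Users are removed one at a time, so that Lemma 2(a) applies. In case (ii) we put $D=0$ and note that $E\le CL$.

**Step 1: labeling the users.** Let $\alpha_j=\Pr[j\in\hat{\mathcal S}\mid W_i=j]$, which does not depend on $i$. Its average over $j$ is $\alpha\ge q$. Call $j$, and any user sending it, *good* if $\alpha_j\ge\frac12$ and *bad* otherwise. Let $g$ be the fraction of good messages, and let $\omega$ be the average of $\min(\alpha_j,1-\alpha_j)$.

Fix an integer $m\ge2$, and put $\theta=1/(m-1)$ and $\eta=e^{-c_0L/4}$. With independent standard noise $\mathbf z^*$, define

$$
\mathbf y^*=\sqrt\theta\,\mathbf x_{[K]}+\mathbf z^*,\qquad\tilde{\mathbf z}=\frac{\mathbf z+\sqrt\theta\,\mathbf z^*}{1+\theta},\qquad\tilde{\mathbf y}_i=\tilde{\mathbf z}+\mathbf x_{[i]}.
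$$

The vectors $\tilde{\mathbf z}$ and $\mathbf z-\tilde{\mathbf z}$ are independent, with variances $1-1/m$ and $1/m$. The pair $(\mathbf y,\mathbf y^*)$ determines $\tilde{\mathbf y}_K$. For a deterministic vector $\mathbf u$, let

$$
\mathcal L_i(\mathbf u)=\big\{j:\Pr[j\in\hat{\mathcal S}(\mathbf u+\mathbf z-\tilde{\mathbf z}+\mathbf x_{i+1}+\dots+\mathbf x_K)]\ge\eta\big\}.
$$

Then $|\mathcal L_i(\mathbf u)|\le K/\eta$. Give user $i$ one of three labels $\Lambda_i$:

- *dropped*, if $W_i\notin\mathcal L_i(\tilde{\mathbf y}_i)$;
- *core*, if the user is not dropped, $W_i\in\hat{\mathcal S}(\mathbf y)$, and no other user has the same message;
- *extra*, otherwise.

Let $\alpha_c$ and $\tau$ be the expected fractions of core and extra users. Given $W_i=j$, the user is both dropped and decoded with probability at most $\eta$. Hence $\alpha-\xi\le\alpha_c\le\alpha$, and

$$
a_{ij}:=\Pr[i\text{ is not dropped}\mid W_i=j]\ge\alpha_j-\eta .
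$$

For $i\le K/3$ a better bound holds. Condition on $W_i=j$. Split the other users into $m$ nearly equal blocks, and split $\mathbf z$ into $m$ i.i.d. Gaussian parts, one per block. For each block $k$, choose $i-1$ of the other users outside it. Let $\mathbf u_k$ be the sum of $f(j)$, their codewords, and all noise parts except the $k$th.

The event $\mathcal E_k=\{j\in\mathcal L_i(\mathbf u_k)\}$ has probability $a_{ij}$, does not involve block $k$, and satisfies $\Pr[j\in\hat{\mathcal S},\mathcal E_k^c]\le\eta$. For such events, the Loomis–Whitney inequality for product measures [18] states that $\Pr[\bigcap_k\mathcal E_k]\le\prod_k\Pr[\mathcal E_k]^{1/(m-1)}$. Therefore

$$
a_{ij}\ge(\alpha_j-m\eta)_+^{1-1/m}\ge\alpha_j+\frac{\alpha_j(1-\alpha_j)}m-2m\eta .
$$

Averaging gives $\alpha_c+\tau\ge\alpha+\omega/(8m)-\xi$, so $\omega\le8m\tau+\xi$.

Call a user *irregular* unless it is good and core, or bad and dropped. The expected fraction of irregular users is at most $\tau+\omega+\eta\le C\tau+\xi$. By Fano's inequality,

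$$
H(\Lambda\mid W)\le\sum_iH(\Lambda_i\mid W_i)\le K\operatorname{neg}(\tau). \tag{8}
$$

**Step 2: a lower bound on the entropy.** Let $V$ consist of all labels and the messages of the dropped users. Let $\mathbf v$ be $\mathbf y$ minus the dropped codewords. Let $\mathcal C$ be the set of core messages, and put $H_0=H(\mathcal C\mid\mathbf y,V)/K$. Then

$$
h(\mathbf v)-h(\mathbf z)\ge h(\mathbf v\mid V)-h(\mathbf z)\ge H(W\mid V)-H(W\mid\mathbf y,V)-H(\Lambda\mid W). \tag{9}
$$

Let $V_i$ be the part of $V$ concerning user $i$. We have $H(W\mid V)\ge K\ln M-\sum_iH(V_i)$ and

$$
H(V_i)=\ln M+H(\Lambda_i\mid W_i)-H(W_i\mid V_i).
$$

Also, $H(W_i\mid\Lambda_i=\ell)\ge\ln(M\Pr[\Lambda_i=\ell])$. Convexity and (8) now give

$$
H(W\mid V)\ge K\big[\alpha_c\ln(M\alpha_c)+\tau\ln M-\operatorname{neg}(\tau)\big].
$$

To describe $W$ given $(\mathbf y,V)$, first give $\mathcal C$ and its assignment to the core users. Once $\mathbf y^*$ is also known, the extra messages can be described in decreasing order of $i$, each within its list $\mathcal L_i(\tilde{\mathbf y}_i)$. Thus

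$$
H(W\mid\mathbf y,V)\le KH_0+\mathbb E\ln|\mathcal C|!+J+\tau K\ln(K/\eta),\qquad J=I(W;\mathbf y^*\mid\mathbf y,V,W_{\rm core}).
$$

Let $\mu=\alpha_cK\ge K/3$. Stirling's formula and $\ln x\le x-1$ give

$$
\mathbb E\ln|\mathcal C|!\le\mu\ln(\mu/e)+\operatorname{Var}|\mathcal C|/\mu+C\ln K .
$$

The size $|\mathcal C|$ differs from the binomial number of good users by at most the number of irregular users. Hence $\operatorname{Var}|\mathcal C|/\mu\le3\,\mathbb E\big||\mathcal C|-\mu\big|\le K(C\tau+\xi)$. Substituting in (9),

$$
\frac{h(\mathbf v)-h(\mathbf z)}K\ge\alpha_c(L+1)-H_0+\Big(1-\frac{c_0}4\Big)L\tau-\frac JK-\operatorname{neg}(\tau). \tag{10}
$$

Next, $J\le h(\mathbf y^*\mid\mathbf y,V,W_{\rm core})-h(\mathbf z^*)+H(\Lambda\mid W)$. In case (i), subtract $\sqrt\theta\,\mathbf y$ from $\mathbf y^*$, which leaves $\mathbf z^*-\sqrt\theta\,\mathbf z$. In case (ii), subtract the contributions of all users that are not extra, and apply Lemma 2(b) with $U=\mathbf z^*$ and Lemma 1 with $s=0$. This gives

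$$
J\le\tfrac12\theta n+K\operatorname{neg}(\tau)\ \text{ in case (i)},\qquad J\le\tfrac12\theta E\tau K+K\operatorname{neg}(\tau)\ \text{ in case (ii)}. \tag{11}
$$

We choose $m$ so that $2\theta\le\delta$ in case (i), and $\theta E\le c_0L/4$ in case (ii).

**Step 3: an upper bound on the entropy.** Apply Lemma 2(a) to the users that are not dropped, with $U=(\mathbf z,\mathbf z^*)$ and with $\mathcal G$ the good messages. Since $E/(1+s)\le2L$, Lemma 1 gives

$$
h(\mathbf v)-h(\mathbf z)\le n\zeta(s)+\kappa K(\alpha_c+\tau)+K\operatorname{neg}(\tau). \tag{12}
$$

For a binary code this can be improved. Let $[\mathbf v]$ be the nearest point of $2\sqrt P\,\mathbb Z^n$, and let $\mathbf u$ be independent and uniform on $[-\sqrt P,\sqrt P)^n$. Modulo this lattice, $\mathbf v$ equals $\mathbf z$ or $\mathbf z+\sqrt P\,\mathbf 1$. Therefore

$$
h(\mathbf v)\le H([\mathbf v])+nh(Z\bmod2\sqrt P)+\ln2=h([\mathbf v]+\mathbf u)-nD(P)+\ln2 .
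$$

Apply Lemma 1 to $[\mathbf v]+\mathbf u$, including $[\mathbf v]+\mathbf u-\mathbf v$ in $\mathbf b$. This vector has norm at most $2\sqrt{nP}$, so it adds at most $2n\sqrt{P/(1+s)}\le2n/\sqrt{qK}$ to the bound. Thus, in case (i), we may add $-nD+\theta n/2$ to the right side of (12).

Define the slack

$$
\Gamma=\frac nK\big(\zeta(s)-D\big)-\alpha_c(L+1-\kappa)+H_0 .
$$

Combining (10)–(12) with $\kappa\le(1-c_0)L$ yields

$$
\Gamma\ge\frac{c_0}2L\tau-\frac{\theta n}K-L\xi\ \text{ in case (i)},\qquad\Gamma\ge\frac{c_0}2L\tau-L\xi\ \text{ in case (ii)}. \tag{13}
$$

**Step 4: the spare list positions.** Let $\Omega=(W,\mathbf z,\mathbf z^*)$. Draw a conditionally independent copy $\Omega'$ given $(\mathbf y,V)$, and put $\mathcal F=\mathcal C'\setminus\mathcal C$. Then draw $\Omega''$ as a conditionally independent copy of $\Omega'$ given $(\Omega,\mathcal F)$. All three have the same law and the same $(\mathbf y,V)$. Given $\Omega$, the copies $\Omega'$ and $\Omega''$ are exchangeable, and $\mathcal C'\triangle\mathcal C''\subset\mathcal C$.

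Put $rK=\mathbb E|\mathcal C''\setminus\mathcal C'|$. We have

$$
KH_0=H(\mathcal C'\mid\Omega)\le H(\mathcal F\mid\Omega)+H(\mathcal C'\mid\Omega,\mathcal F).
$$

Since $\mathcal F\subset\hat{\mathcal S}\setminus\mathcal C$, the first term is at most $(1-\alpha_c)K\ln2$. For $j\in\mathcal C$, let $p_j=\Pr[j\in\mathcal C'\mid\Omega,\mathcal F]$. The second term is at most $\mathbb E\sum_{j\in\mathcal C}h_2(p_j)$, and

$$
\mathbb E\sum_{j\in\mathcal C}\min(p_j,1-p_j)\le2\,\mathbb E\sum_{j\in\mathcal C}p_j(1-p_j)=2rK .
$$

Hence $H_0\le(1-\alpha_c)\ln2+\operatorname{neg}(r)$. Using $\alpha_c\ge q-\xi$ and $n\zeta(s)+qK\kappa=\frac n2\ln(1+s)$, we obtain

$$
\frac nK\Big(\frac12\ln(1+s)-D\Big)-B\ge\Gamma-\operatorname{neg}(r). \tag{14}
$$

It remains to bound $r$. Let $\mathcal T_1$ and $\mathcal T_2$ be the sets of core users of $\Omega$ whose messages lie in $\mathcal C''\setminus\mathcal C'$ and $\mathcal C'\setminus\mathcal C''$, respectively. They are disjoint, and each has mean size $rK$. Let $\mathbf e'$ and $\mathbf e''$ be the sums of the extra codewords in $\Omega'$ and $\Omega''$. Since the copies share $\mathbf v$,

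$$
\mathbf x_{\mathcal T_1}-\mathbf x_{\mathcal T_2}=\mathbf z'-\mathbf z''+\mathbf e'-\mathbf e''. \tag{15}
$$

Put $\Theta=(\mathcal T_1,\mathcal T_2)$, so that $H(\Theta)\le K\operatorname{neg}(r)$.

**Step 5: proof of (i).** Apply Lemma 3 to $\mathcal T_1$, with noise $\tilde{\mathbf z}$ and with $Q_i=\eta/K$ on $\mathcal L_i(\tilde{\mathbf y}_i)$. The vector $\mathbf x_{\mathcal T_2}$ is known under the conditioning. By (15) and (3),

$$
\begin{aligned}
K\big[(1-\tfrac{c_0}4)Lr-\operatorname{neg}(r)\big]&\le h(\tilde{\mathbf z}+\mathbf z'-\mathbf z'')-h(\tilde{\mathbf z})+H(\mathbf e')+H(\mathbf e'')\\
&\le\tfrac n2\ln18+2K\big(L\tau+\operatorname{neg}(\tau)\big).
\end{aligned}
$$

The last step uses $\mathbb E\|\tilde{\mathbf z}+\mathbf z'-\mathbf z''\|^2\le9n$ and the fact that $\tilde{\mathbf z}$ has variance at least $\frac12$. Thus $Lr\le C(n/K+L\tau)+L\xi$, and so

$$
\operatorname{neg}(r)\le\theta n/K+\tfrac{c_0}2L\tau+L\xi .
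$$

Together with (13) and (14), this proves (i).

**Step 6: proof of (ii).** Put $u=\tau+\max(\Gamma,0)/L$. By (13), $Lu\le C\Gamma+L\xi$. We will show that

$$
r\le Cu+\xi. \tag{16}
$$

Then $\operatorname{neg}(r)\le\Gamma/2+L\xi$, and (ii) follows from (13) and (14).

The idea is that small slack forces the two sums on the left of (15) to be far apart, whereas the two noise vectors cannot be that far apart when $E>2L$.

*(a) Small slack persists at lower signal-to-noise ratio.* Let $\bar{\mathbf x}_i=\mathbf x_i1\{W_i\text{ is good}\}$. For $0<\gamma\le1$, put

$$
\kappa_\gamma=\frac{\gamma E}{2(1+\gamma s)},\qquad\Delta(\gamma)=n\zeta(\gamma s)+\kappa_\gamma gK-h(\mathbf z+\sqrt\gamma\,\bar{\mathbf x}_{[K]})+h(\mathbf z).
$$

The vectors $\mathbf v$ and $\mathbf z+\bar{\mathbf x}_{[K]}$ differ by a signed sum over irregular users. By (3), this sum has entropy at most $KL(C\tau+\xi)$. Also $|g-\alpha_c|\le C\tau+\xi$. Hence (10) and (11) give $\Delta(1)\le KL(Cu+\xi)$.

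Let $\hat{\mathbf x}=\bar{\mathbf x}_{[K]}-\mathbb E\bar{\mathbf x}_{[K]}$, so that $\mathbb E\|\hat{\mathbf x}\|^2\le gKE$. Direct calculation gives

$$
\Delta(\gamma)=D_{\rm KL}\big(\mathbf z+\sqrt\gamma\,\hat{\mathbf x}\,\big\|\,\mathcal N(\mathbf 0,(1+\gamma s)\mathbf I_n)\big)+\frac{\gamma\,(gKE-\mathbb E\|\hat{\mathbf x}\|^2)}{2(1+\gamma s)} .
$$

Both terms are nondecreasing in $\gamma$, the first by data processing. So $\Delta(\gamma)\le KL(Cu+\xi)$. From now on $\gamma$ is a small fixed constant.

*(b) Few good users are weak.* Take fresh standard noise $\mathbf z^\circ$, and let

$$
\mathbf y_i=\mathbf z^\circ+\sqrt\gamma\,\bar{\mathbf x}_{[i]},\qquad\imath_i=\ln\big(MQ_i(W_i\mid\mathbf y_i)\big),
$$

where $Q_i$ is the true posterior of $W_i$ given $\mathbf y_i$. Then $\sum_i\mathbb E\imath_i=h(\mathbf y_K)-h(\mathbf z^\circ)$. Call a good user *weak* if $\imath_i<(1-\gamma)\kappa_\gamma$, and let $\varrho$ be the expected fraction of weak users.

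Apply Lemma 3, and then Lemmas 1 and 2(a), to the signal with the weak users removed. We get

$$
\sum_i\mathbb E\imath_i-(1-\gamma)\kappa_\gamma\varrho K\le n\zeta(\gamma s)+\kappa_\gamma(g-\varrho)K+K\operatorname{neg}(\varrho).
$$

That is, $\gamma\kappa_\gamma\varrho\le\Delta(\gamma)/K+\operatorname{neg}(\varrho)$. Since $\kappa_\gamma\ge cL$, it follows that $\varrho\le Cu+\xi$.

Moreover, $\Pr[\imath_i<-x]\le e^{-x}$, so $\mathbb E(-\imath_i-L)_+\le e^{-L}$. The expected number of users that are weak, or bad and core, is at most $K(Cu+\xi)$. Consequently, for $k=1,2$,

$$
\mathbb E\sum_{i\in\mathcal T_k}\imath_i\ge(1-\gamma)\kappa_\gamma rK-KL(Cu+\xi). \tag{17}
$$

*(c) A lower bound on the distance $\mathbf d=\mathbf z'-\mathbf z''$.* With two independent fresh noises, put $\mathbf o_k=\mathbf z_k^\circ+\sqrt\gamma\,\bar{\mathbf x}_{\mathcal T_k}$. Since $\mathcal T_1$ and $\mathcal T_2$ are disjoint,

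$$
h(\mathbf o_1,\mathbf o_2)\ge h(\mathbf o_2)+h(\mathbf o_1\mid\Theta,W_{\mathcal T_1^c}).
$$

Lemma 3 and (17) give

$$
h(\mathbf o_1,\mathbf o_2)-2h(\mathbf z)\ge K\big[2(1-\gamma)\kappa_\gamma r-CLu-\operatorname{neg}(r)\big].
$$

For an upper bound, rotate to $(\mathbf o_1\pm\mathbf o_2)/\sqrt2$ and apply Lemma 1 with $s=0$ to each vector. By Lemma 2(b) for $\mathcal T_1\cup\mathcal T_2$, the sum contributes at most $K[\gamma Er/2+\operatorname{neg}(r)]$.

By (15), $\bar{\mathbf x}_{\mathcal T_1}-\bar{\mathbf x}_{\mathcal T_2}$ equals $\mathbf d$ plus four signed subset sums: $\mathbf e'$, $\mathbf e''$, and the bad parts of $\mathcal T_1$ and $\mathcal T_2$. Each involves at most $K(Cu+\xi)$ users on average, all from a single copy. Decompose each by Lemma 2(b), and use $\|\mathbf d+\mathbf a\|^2\le(1+\gamma)\|\mathbf d\|^2+(1+1/\gamma)\|\mathbf a\|^2$. The difference then contributes at most $\frac\gamma4(1+\gamma)\mathbb E\|\mathbf d\|^2+KL(Cu+\xi)$. Altogether,

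$$
\gamma Er\Big[\frac{1-\gamma}{1+\gamma s}-\frac12\Big]\le\frac{\gamma(1+\gamma)}{4K}\,\mathbb E\|\mathbf d\|^2+CLu+\operatorname{neg}(r). \tag{18}
$$

*(d) An upper bound on the distance.* By exchangeability, $\mathbb E\|\mathbf d\|^2=2\,\mathbb E[\mathbf d^T\mathbf z']$. By (15),

$$
\mathbf d=(\mathbf x_{\mathcal T_1}+\mathbf e'')-(\mathbf x_{\mathcal T_2}+\mathbf e').
$$

The second bracket is a sum over $(r+\tau)K$ users of $\Omega'$ on average. Each $\mathbf x_i'$ is independent of $\mathbf z'$, so $\mathbb E(|\mathbf x_i'^T\mathbf z'|-\delta L)_+\le\xi$ for every fixed $\delta>0$. This bracket therefore contributes at most $K\operatorname{neg}(r+\tau)$ to $\mathbb E[\mathbf d^T\mathbf z']$.

For the first bracket, put $b=(1+\gamma)\sqrt{2EL}$, and let $n_j$ be the multiplicity of message $j$ in $\Omega''$. Its contribution is at most

$$
b(r+\tau)K+\sum_j\mathbb E\big[n_j(f(j)^T\mathbf z'-b)_+\big].
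$$

We have $n_j\le1+(n_j-1)_+$ and $\mathbb E(n_j-1)_+^2\le e^{-2L}$. By the Gaussian tail bound and the Cauchy–Schwarz inequality, the last sum is at most $M\sqrt E\,\big(e^{-(1+\gamma)^2L}+e^{-3L/2}\big)\le K\xi$. Thus

$$
\mathbb E\|\mathbf d\|^2\le K\big[2(1+\gamma)\sqrt{2EL}\,r+CLu+\operatorname{neg}(r)\big].
$$

Substituting in (18),

$$
\gamma Er\Big[\frac{1-\gamma}{1+\gamma s}-\frac12-\frac{(1+\gamma)^2}2\sqrt{\frac{2L}E}\Big]\le CLu+\operatorname{neg}(r).
$$

Since $s$ is bounded and $2L/E\le1/(1+c_0)$, the bracket is at least a positive constant for small fixed $\gamma$. This proves (16). ∎

### C. The price of binary signaling

**Theorem 3.** Fix $\epsilon\in(0,1/2)$, $\beta>0$ and $R_{\min}>0$. Consider a sequence of parameters with $K\to\infty$, $M\ge K^{2+\beta}$, $R\ge R_{\min}$ and $P_0\to p\in[0,\infty)$, where $R$ and $P_0$ are given by (1). Then $P_{\rm real}/P_0\to1$, and:

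1. if $p=0$, then $P_{\rm bin}/P_{\rm real}\to1$;
2. if $0<p<\pi e/2$, then $P_{\rm bin}/P_{\rm real}\to\Phi^{-1}(p)/p>1$;
3. if $p>\pi e/2$, then $P_{\rm bin}=\infty$ for all large $K$.

*Proof.* Put $s_0=qKP_0=e^{2R}-1$. Since $n=2KB/\ln(1+s_0)$,

$$
\frac E{2L}=\big(1+O(1/L)\big)\frac s{\ln(1+s_0)},\qquad\frac\kappa L=\big(1+O(1/L)\big)\frac s{(1+s)\ln(1+s_0)}. \tag{19}
$$

So the hypothesis of Theorem 2 holds for all $P\le P_0$. If $p>0$, then $s_0\to\infty$ and it holds for all $P$. Also $KL\xi/n\to0$, because $R=O(\ln K)$ and $L\ge\ln K$.

Theorem 2(i) now excludes every fixed multiple of $P_0$ below $1$, and Theorem 1 achieves every fixed multiple above $1$. Hence $P_{\rm real}\sim P_0$. If $p=0$, then $D(P)\to0$ at these powers, so Theorem 1 gives the same upper bound for binary codes.

Now let $p>0$. For large $K$, every feasible power is at least $p/2$. Uniformly over $P\ge p/2$,

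$$
\tfrac12\ln(1+qKP)-D(P)-R=\tfrac12\ln\frac{\Phi(P)}p+o(1).
$$

By Theorem 2(i), a binary code requires $\Phi(P)\ge p-o(1)$. Conversely, if a fixed $P$ has $\Phi(P)>p$, then (4) has a solution below $P$ for large $K$, and Theorem 1 applies. Since $\Phi$ increases continuously to $\pi e/2$ and $D(P)>0$, statements 2 and 3 follow. ∎

**Theorem 4.** Fix $\epsilon\in(0,1/2)$ and $0<R_{\min}\le R_{\max}$. There are $c,C>0$ such that, whenever $K\ge C$, $M/K\ge C$ and $R\in[R_{\min},R_{\max}]$,

$$
\Big|\frac{P_{\rm real}}{P_0}-1\Big|+\Big|\frac{P_{\rm bin}}{P_0}-1\Big|\le C\Big[\Big(\frac KM\Big)^c+K^{-c}\Big].
$$

*Proof.* Here $s_0$ ranges over a compact subset of $(0,\infty)$, on which $s_0/(1+s_0)<\ln(1+s_0)<s_0$. By (19), Theorem 2(ii) applies at $P=(1-\nu)P_0$ for all $\nu\ge0$ below a small constant. If a code exists at this power, then $R\le\frac12\ln(1+(1-\nu)s_0)+\xi$, so $\nu\le\xi$. A real code of smaller power is also a code of power $P$. Hence $P_{\rm real}\ge(1-\xi)P_0$.

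For $P=O(1/K)$ we have $D(P)\le\xi$, so Theorem 1 gives $P_{\rm bin}\le(1+\xi)P_0$. Finally, $P_{\rm real}\le P_{\rm bin}$. ∎

**Remark.** Theorem 4 allows $K,n\to\infty$ with $K/n$ and a large $M/K$ held fixed. The remainder is then $O(e^{-cL})$, while the term $-\epsilon\ln2$ changes $P_0$ by a relative amount of order $1/L$. The theorem thus resolves the gain from pairing messages, and it shows that binary and real codes agree to all orders in $1/L$.

## IV. Numerical results

The table evaluates the limiting law of Theorem 3 using (2). Powers are per user and per channel use, relative to the noise variance. The relation between the two powers does not depend on $\epsilon$.

| $P_{\rm bin}$ | $P_{\rm real}=\Phi(P_{\rm bin})$ | Price of binary signaling |
|---|---|---|
| 1 | 0.9999 | 0.00045 dB |
| 2 | 1.971 | 0.063 dB |
| 4 | 3.353 | 0.77 dB |
| 8 | 4.16 | 2.84 dB |
| $\infty$ | $\pi e/2\approx4.270$ | $\infty$ |

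The price is negligible up to a per-user signal-to-noise ratio of 0 dB. It diverges as the ratio needed by real codes approaches 6.3 dB.

The example in [1] has $M=2^{100}$, $n=30000$ and $\epsilon=0.05$. For $K=250$, formula (1) gives $P_0\approx0.0075$, far inside the range where the limiting price is negligible. This agrees with the near equality of the two bounds observed there. The corresponding $E_b/N_0$ is 0.53 dB, while the bounds of [1] are about 1.21 dB. The value 0.53 dB is an asymptotic approximation and not a finite-length bound, since we have not made the constants in Theorem 4 explicit.

The theorems do not cover $\epsilon\ge1/2$, vanishing spectral efficiency, or the boundary case $p=\pi e/2$, and the decoder of Theorem 1 uses exhaustive search. They also leave open whether the exponentially small price permitted by Theorem 4 at fixed $M/K$ is actually zero.
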